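# Sub-Gaussian bounds for the eigenvector empirical spectral distribution and the eigenmatrix of a sample covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_n$ be the matrix of eigenvectors of the sample covariance matrix of $N\ge n$ observations with independent standardized sub-Gaussian coordinates. We prove a Dvoretzky–Kiefer–Wolfowitz inequality for the Kolmogorov distance between the eigenvector empirical spectral distribution (VESD) and the Marčenko–Pastur law, uniformly in $n/N\in(0,1]$. Over any set of directions, this distance is at most of the order of the Gaussian width of the set divided by $\sqrt n$. We then show that, once the eigenvectors are given random signs and a random order, the expected norm of $U_n$ between any two normed spaces is at most a constant times that of a Haar matrix. In particular, with exponentially high probability, no nonzero vector is $cn$-sparse in both the coordinate basis and the eigenbasis. The main tool is a local law whose failure bounds for disjoint spectral windows multiply.

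## 1. Introduction and main results

Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb C^n$ with $\mathbb EX_kX_k^*=I_n$, where $y=n/N\le1$. Write the sample covariance matrix as
$$S_n=\frac1N\sum_{k=1}^NX_kX_k^*=U_n\operatorname{diag}(\lambda_1,\dots,\lambda_n)U_n^*.$$
The unitary matrix $U_n$ is called the eigenmatrix, and any measurable choice of it is allowed. Marčenko and Pastur [16] showed that the empirical distribution of the eigenvalues is close to the distribution $F_y$ with density $(2\pi y\lambda)^{-1}\sqrt{(4y-(\lambda-1-y)^2)_+}$.

For Gaussian data $U_n$ can be taken to be Haar distributed. Silverstein asked in what sense this survives for other data; see [20, 21], and [3] for Wigner matrices. For a unit vector $x$, put $d=U_n^*x$. The VESD and its distance from $F_y$ are
$$H_x(E)=\sum_{i=1}^n|d_i|^2\,\mathrm I(\lambda_i\le E),\qquad \Delta(x)=\sup_E|H_x(E)-F_y(E)|.$$

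Bai, Miao and Pan [2] proved that $\Delta(x)\to0$. Under a finite eighth moment, Xia, Qin and Bai [26] obtained the rate $N^{-1/4}$ in probability, which deteriorates to $N^{-1/8}$ as $y\to1$. They conjectured the rate $N^{-1/2}$. Xi, Yang and Yin [25] reached $N^{-1/2+\epsilon}$ for $y$ away from $0$ and $1$ by means of isotropic local laws. Such laws were proved in [6], and recently by Ma and Misiakiewicz [15] for columns whose quadratic forms concentrate. For Wigner matrices, the optimal bound on $\max_i|d_i|$ is due to Benigni and Lopatto [5]; see also the survey [17].

These results concern one direction $x$, or polynomially many. The motivation given in [26], however, is sparse principal component analysis, where the direction is selected by the data from exponentially many candidates. The geometric properties of a Haar matrix, such as Kashin's theorem [14], also involve exponentially many directions, and exponentially many sets of columns. They are out of reach of entrywise delocalization. For instance, the resulting uncertainty principles for eigenbases stop at sparsity about $\sqrt n$, and Rebrova and Salanevich [18] point to the need for bounds on submatrices. The purpose of this paper is to establish these geometric properties for $U_n$.

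We assume that for some $K\ge1$, every $k$, and every complex matrix $A$ with $\|A\|\le1/K$,
$$\mathbb E\exp\{\Re(X_k^*AX_k-\operatorname{tr}A)\}\le\exp(K^2\|A\|_F^2).\tag{1.1}$$
This is the Hanson–Wright inequality. It holds for independent sub-Gaussian coordinates with mean 0 and variance 1, such as random signs [19]. It also holds for centered isotropic vectors with the convex concentration property [1].

Constants $c,C>0$ depend only on $K$. The Gaussian width of $\mathcal T\subset\mathbb C^n$ is $\omega(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}|\mathbf g^*x|$, where $\mathbf g$ is a standard complex Gaussian vector.

**Theorem 1.1.** *Assume (1.1) and $n\le N$. For every unit vector $x$ and $t\ge0$,*
$$\mathbb P\big(\sqrt n\,\Delta(x)>t\big)\le Ce^{-ct^2}.\tag{1.2}$$
*For every nonempty set $\mathcal T$ of unit vectors, with probability at least $1-Ce^{-t^2}$,*
$$\sup_{x\in\mathcal T}\Delta(x)\le C\,\frac{\omega(\mathcal T)+t}{\sqrt n}.\tag{1.3}$$

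**Remark 1.2.** Inequality (1.2) is the eigenvector analogue of the inequality of Dvoretzky, Kiefer and Wolfowitz [10]. Under (1.1) it gives the rate conjectured in [26], with no factor $N^\epsilon$ and no loss at $y=1$. By (1.3), the VESD converges at the rate $\sqrt{(p/n)\log(en/p)}$ simultaneously in all $p$-sparse directions.

**Remark 1.3.** For i.i.d. entries, sub-Gaussianity is necessary for (1.2). Take $n=N$ and $x=e_1$, and let $P$ be the spectral projection of $S_n$ on $[0,4]$. Then $\|PX_1\|\le2\sqrt N$. If $|X_{11}|\ge8\sqrt N$ and the rest of $X_1$ has norm at most $2\sqrt N$, then $\|Pe_1\|\le1/2$, so $\Delta(e_1)\ge3/4$. Thus (1.2) forces $\mathbb P(|X_{11}|\ge8\sqrt N)\le Ce^{-cN}$.

Theorem 1.1 controls sums of consecutive weights $|d_i|^2$. The next theorem controls all sums.

**Theorem 1.4.** *Assume (1.1) and $n\le N$. For every unit vector $x$ and $t\ge0$, with probability at least $1-Ce^{-t}$,*
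$$\sum_{i\in J}|d_i|^2\le\frac Cn\Big(|J|\log\frac{en}{|J|}+t\Big)\quad\text{for all nonempty }J\subset\{1,\dots,n\}.\tag{1.4}$$

Up to the constant, this is the sharp bound for a uniform vector on the sphere.

An eigenmatrix remains one when its columns are permuted or change sign. Let $\widetilde U_n=U_n\Pi$, where $\Pi$ is an independent, uniformly distributed signed permutation matrix.

**Theorem 1.5.** *Assume (1.1) and $n\le N$. For any nonempty subsets $\mathcal T,\mathcal T'$ of the Euclidean unit ball, with probability at least $1-2e^{-t^2}$,*
$$\sup_{x\in\mathcal T,\,x'\in\mathcal T'}|x^*\widetilde U_nx'|\le C\,\frac{\omega(\mathcal T)+\omega(\mathcal T')+t}{\sqrt n}.\tag{1.5}$$
*If $\mathcal X$ and $\mathcal Y$ denote $\mathbb C^n$ with any two norms, and $O_n$ is Haar unitary, then*
$$\mathbb E\|\widetilde U_n\|_{\mathcal X\to\mathcal Y}\le C\,\mathbb E\|O_n\|_{\mathcal X\to\mathcal Y}.\tag{1.6}$$
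*For real $U_n$ and norms on $\mathbb R^n$, the same holds with $O_n$ Haar orthogonal.*

**Corollary 1.6.** *Under the same assumptions, let $1\le p\le n$. With probability at least $1-2(p/en)^p$, every $p\times p$ submatrix of $U_n$ has norm at most $C\sqrt{(p/n)\log(en/p)}$. With probability at least $1-Ce^{-cn}$,*
$$\|x\|_1+\|U_n^*x\|_1\ge c\sqrt n\,\|x\|\qquad\text{for all }x\in\mathbb C^n.$$

**Remark 1.7.** Inequality (1.5) has the form of Chevet's inequality; see [23]. The matrix $\Pi$ can be omitted when $\mathcal T'$, or the norm of $\mathcal X$, is invariant under signed permutations. For other norms we do not prove (1.6) with the eigenvalues in increasing order.

**Remark 1.8.** We write $\ell=\log(en)$, and $\mathbb E_k$ for expectation given $X_1,\dots,X_k$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The notation $a\asymp a'$ means $c\le a/a'\le C$.

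The proofs add the observations one at a time while the spectral parameter follows a characteristic. This idea comes from von Soosten and Warzel [24] in continuous time, and from Cheng and Montanari [8] for real parameters outside the spectrum. The new step is to follow many characteristics at once, with bounds that multiply.

Section 2 contains the main tools, and Section 3 proves Theorem 1.1. Section 4 proves the two local laws. Theorems 1.4 and 1.5 are proved in Sections 5 and 6. Appendix A proves two auxiliary lemmas, and Appendix B lists the known results we use.

## 2. Main tools

### 2.1. Stieltjes transform and characteristics

Fix a unit vector $x$ and put
$$W_k=\sum_{j\le k}X_jX_j^*,\quad G_k(z)=(W_k-z)^{-1},\quad g_k=\operatorname{tr}G_k,\quad f_k=n\,x^*G_kx.$$
Both $g_k$ and $f_k$ are Stieltjes transforms of positive measures of mass $n$. For any such transform $F$ and $z=E+i\eta\in\mathbb C^+$, we use Harnack's inequality for $\Im F$ and the following facts without comment:

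- $|F^{(j)}(z)|\le j!\,\eta^{-j}\Im F(z)$ for $j\ge1$;
- $\eta\Im F(z)$ increases with $\eta$;
- the set $\{\lambda:|\lambda-z|\le C\eta\}$ has measure at most $C^2\eta\Im F(z)$.

Let $\bar\mu_k$ be $n$ times the Marčenko–Pastur law of index $n/k$, dilated by $k$. It includes an atom at $0$ when $k<n$. Its Stieltjes transform $\gamma=m_k(z)$ is the unique solution in $\mathbb C^+$ of $z=-n/\gamma+k/(1+\gamma)$. To the pair $(k,z)$ we attach
$$v=\Im\gamma,\qquad L=\eta v,\qquad b=\frac1{1+\gamma},\qquad\zeta=\sqrt{k/n}\,\gamma b.$$
The number $L$ is the size of the window around $z$, counted in eigenvalues. Direct computation gives
$$z=n+k-\sqrt{nk}\,(\zeta+\zeta^{-1}),\qquad b=1-\sqrt{n/k}\,\zeta,\qquad m_k'(z)=\frac{\gamma^2}{n(1-\zeta^2)},\tag{2.1}$$
and, for two points,
$$z-\bar z'=\frac{n(\gamma-\bar\gamma')}{\gamma\bar\gamma'}\,(1-\zeta\bar\zeta').\tag{2.2}$$
Thus $z\mapsto\zeta$ maps $\mathbb C^+$ conformally onto the upper half of the unit disc, and
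$$L=\frac{nv^2}{|\gamma|^2}(1-|\zeta|^2)=\frac{n\sin^2(\arg\zeta)}{|b|^2}(1-|\zeta|^2).\tag{2.3}$$

Now take $k=N$ and write $w$ for the corresponding $\zeta$. The *characteristic* ending at $z$ is $z_k=z-(N-k)b$, $0\le k\le N$. Along it $m_k(z_k)=\gamma$ is constant. With $\eta_k=\Im z_k$ and $\theta=v|b|\le1$, we have
$$\zeta_k=\sqrt{k/N}\,w,\qquad L_k=v\eta_k=L+(N-k)\theta^2=L_0(1-|\zeta_k|^2),\qquad N\theta^2=L_0|w|^2,$$
and $L_0\le n$. We shall follow the three quantities
$$\sigma_k=\frac{f_k(z_k)-\gamma}{f_k(z_k)-\bar\gamma},\qquad\Theta_k=\frac{|g_k(z_k)-\gamma|}{v},\qquad\Theta_k'=\frac{\eta_k|g_k'(z_k)|}{v}.$$
Note that $|\sigma_k|\le1$ and $\sigma_0=\Theta_0=0$.

### 2.2. Local estimates

The first two lemmas hold for all $n$ and $N$, so they may be applied to any $W_k$. They are proved in Section 4.

**Lemma 2.1.** *There is a constant $C_0$ with the following property. If $t\ge1$, $L\ge C_0t$ and $tL\ge\ell^2$, then with probability at least $1-Ce^{-t}$,*
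$$\eta|f_N(z)-m_N(z)|\le C\sqrt{tL},\qquad\eta|g_N(z)-m_N(z)|\le C(\sqrt{t\ell}+\ell).$$

For a finite family of characteristics indexed by $a\in\mathcal A$, put $s_a=1-|w_a|^2$ and $\varphi_a=\arg w_a$. We call the family *admissible* if the intervals $I_a$ of length $s_a$ centered at $\varphi_a$ have disjoint interiors.

**Lemma 2.2.** *There is a constant $\varepsilon_0>0$ with the following property. Consider an admissible family with $L_a\ge\varepsilon_0^{-6}$, and nonrandom times $k_a\le N$. Say that $a$ starts well if, on its characteristic and at $k=k_a$,*
$$\Theta_k\le\varepsilon_0^3(L/L_k)^{1/4},\qquad\Theta_k'\le\varepsilon_0^2,\qquad|\sigma_k|\le1/4.$$
*Then*
$$\mathbb P\big(\text{every $a$ starts well and has }|\sigma_{a,N}|>1/2\big)\le\prod_{a\in\mathcal A}Ce^{-cL_a}.$$

For the edges, let $\varsigma=1$ refer to the lower edge and $\varsigma=-1$ to the upper one. The word "beyond" means "below" or "above" accordingly. Put
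$$E_k(s)=n+k-2\varsigma\sqrt{nk}\cosh s,\qquad\mathcal N_\varsigma(s)=\frac{ns^3}{(1-\varsigma\sqrt y\,e^{-s})^2}.$$

**Lemma 2.3.** *Let $n\le N$, $0<s\le1$ and $\mathcal N_\varsigma(s)\ge C\ell$. The probability that $W_N$ has an eigenvalue beyond $E_N(s)$ is at most $Ce^{-c\mathcal N_\varsigma(s)}$.*

Bounds of this type for symmetric entries are due to Feldheim and Sodin [11]. We prove Lemma 2.3 in Appendix A.

### 2.3. A Bessel type inequality

We call a measure on the unit disc *Carleson* if every disc of radius $h$ centered on the unit circle has measure at most $Ch$. For an admissible family, $\sum_as_a\delta_{\zeta_{a,k}}$ is Carleson for each $k$. Indeed, the points in such a disc have $s_a\le2h$, so their intervals $I_a$ lie in a set of length $Ch$.

In the next lemma all quantities refer to one time $k\ge1$.

**Lemma 2.4.** *Let $z_a\in\mathbb C^+$ and $r_a\ge0$ be such that $\mathfrak m=\sum_ar_a(1-|\zeta_a|^2)\delta_{\zeta_a}$ is Carleson. Let $\nu$ be a finite positive measure with Stieltjes transform $F$. Put*
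$$\sigma_a=\frac{F(z_a)-\gamma_a}{F(z_a)-\bar\gamma_a},\qquad\Gamma_{aa'}=\frac{n(1-\sigma_a)(1-\bar\sigma_{a'})}{\gamma_a\bar\gamma_{a'}}\int\frac{d\nu(\lambda)}{(\lambda-z_a)(\lambda-\bar z_{a'})},$$
$$\mathsf K_{aa'}=\frac1{1-\zeta_a\bar\zeta_{a'}},\qquad\varrho_{aa'}=\frac{|\gamma_a-\gamma_{a'}|}{|\gamma_a-\bar\gamma_{a'}|}.$$

*(a) We have $0\preceq\Gamma\preceq\mathsf K+\mathsf R$, where $|\mathsf R_{aa'}|\le4\varrho_{aa'}|\mathsf K_{aa'}|$. Also $|\Gamma_{aa'}|\le6|\mathsf K_{aa'}|$. The kernel $\varrho|\mathsf K|$ has norm at most $C$ on $L^2(\mathfrak m)$.*

*(b) For all complex $c_a$,*
$$\int\Big|\sum_ac_a\sqrt{\frac{r_a\eta_a}{v_a}}\,\frac{1-\sigma_a}{\lambda-z_a}\Big|^2d\nu(\lambda)\le C\sum_a|c_a|^2.$$

*(c) If $F$ is instead the transform of a complex measure of total variation $\|\nu\|$, then $\sum_ar_aL_a\mathrm I(|F(z_a)|>tv_a)\le C\|\nu\|/t$ for all $t>0$.*

*(d) If all $L_a\ge1$, then $\sum_ar_aL_a^{-1/4}\eta_a^2|\lambda-z_a|^{-2}\le C$ for all real $\lambda$.*

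*Proof.* Put $D=\gamma_a-\gamma_{a'}$. The integral in $\Gamma_{aa'}$ equals $(F(z_a)-\overline{F(z_{a'})})/(z_a-\bar z_{a'})$. From (2.2) and $(1-\sigma_a)F(z_a)=\gamma_a-\sigma_a\bar\gamma_a$, we get
$$\Gamma_{aa'}=\mathsf K_{aa'}\Big(1-\sigma_a\bar\sigma_{a'}+\frac{\sigma_a\bar\sigma_{a'}(D+\bar D)-\sigma_a\bar D-\bar\sigma_{a'}D}{\gamma_a-\bar\gamma_{a'}}\Big).$$
The matrix $(\sigma_a\bar\sigma_{a'}\mathsf K_{aa'})$ is nonnegative definite, which gives the bounds on $\Gamma$.

By Möbius invariance, $\varrho_{aa'}=|\zeta_a-\zeta_{a'}|/|\zeta_a-\bar\zeta_{a'}|\le1$. Since $|\zeta_a-\zeta_{a'}|\le|1-\zeta_a\bar\zeta_{a'}|$,
$$\varrho_{aa'}|\mathsf K_{aa'}|\le\frac1{\max(|1-\zeta_a\bar\zeta_{a'}|,|\zeta_a-\bar\zeta_{a'}|)}\le\frac2{\max(|1-\zeta_a^2|,|1-\zeta_{a'}^2|)}.$$
As $\mathfrak m\{|1-\zeta^2|\le h\}\le Ch$, Schur's test with the function $|1-\zeta^2|^{-1/2}$ completes (a).

By (a) and Lemma B.1, $\Gamma$ is bounded on $L^2(\mathfrak m)$. This is (b), because $n(1-|\zeta|^2)/|\gamma|^2=\eta/v$.

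Next apply the dual form of (b) to the measure $\bar\mu_k+\nu$ and the function $d\nu/d(\bar\mu_k+\nu)$, whose squared norm is at most $\|\nu\|$. For this measure $1-\sigma_a=2iv_a/(2iv_a+F(z_a))$. We obtain
$$\sum_ar_aL_a\min\big(1,|F(z_a)|^2/v_a^2\big)\le C\|\nu\|.$$
Rescaling, and splitting a complex measure into four positive ones, gives (c). Taking $\nu=2^j\delta_\lambda$ shows that the sum of $r_a\eta_a^2|\lambda-z_a|^{-2}$ over $2^j\le L_a<2^{j+1}$ is at most $C$. Summing over $j$ gives (d). ∎

## 3. Proof of Theorem 1.1

Let $\mu=n\sum_i|d_i|^2\delta_{N\lambda_i}$, whose Stieltjes transform is $f_N$. Put $R=\sqrt{nN}$. The measure $\bar\mu=\bar\mu_N$ is the image of
$$\frac{2n}\pi\varpi(\varphi)\,d\varphi,\qquad\varpi(\varphi)=\frac{\sin^2\varphi}{|1-\sqrt ye^{i\varphi}|^2}\le1,\tag{3.1}$$
under the map $\varphi\mapsto n+N-2R\cos\varphi$ on $[0,\pi]$. Hence an interval of length $h$ has $\bar\mu$-measure at most $Cn\sqrt{h/R}$, and $L(z)\le Cn\sqrt{\eta/R}$.

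Put $D=f_N-m_N$. We claim that for all $z\in\mathbb C^+$ and $p\ge1$,
$$\|\eta D(z)\|_{L^p}\le C\big(\sqrt{pL(z)}+p+\ell^2\big).\tag{3.2}$$
Given $t\ge1$, let $L^*=C_0t+\ell^2$. If $L(z)\ge L^*$, Lemma 2.1 applies. If $L^*\ge n$, use $\eta|D|\le2n$. Otherwise choose $z'=E+i\eta'$ with $L(z')=L^*$. Integration of $D'$ along the vertical segment gives
$$\eta|D(z)|\le\eta'\big(|D|+\Im f_N+\Im m_N\big)(z'),$$
which is at most $CL^*$ with probability $1-Ce^{-t}$. Integrating these tail bounds proves (3.2).

Let $D_j$ be the supremum of $\eta|D|$ over $|E-n-N|\le2R$ and $2^{-j}R\le\eta\le2^{1-j}R$. Cover this region by $C2^j$ discs of radius $2^{-j-2}R$. On each disc, $|D|$ is at most $C$ times its average on the circle of twice the radius. Using (3.2) with exponent $p+j$, we get
$$\|D_j\|_{L^p}\le C\Big(\sqrt{(p+j)n2^{-j/2}}+p+j+\ell^2\Big).\tag{3.3}$$

We now use Pleijel's smoothing argument. Let $\Phi(z)=\int\log(z-\lambda)\,d(\mu-\bar\mu)$, so that $\Phi'=-D$. With $\alpha=\arg(z-\lambda)$,
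$$\big|\pi^{-1}(\alpha-\sin\alpha\cos\alpha)-\mathrm I(\lambda>E)\big|\le\sin^2\alpha.$$
It follows that $|(\mu-\bar\mu)((E,\infty))-\pi^{-1}\Im\Phi(z)|\le2\eta|D(z)|+2L(z)$. Join two points at height $2^{-J}R$ by a path that goes up to height $R$, across, and down. This shows that
$$|(\mu-\bar\mu)((E,E'])|\le C\sum_{j=0}^JD_j+Cn2^{-J/2}$$
for all $E<E'$ in the support of $\bar\mu$. Both measures have mass $n$, so the same expression bounds the mass of $\mu$ outside that support, and therefore also $n\Delta(x)$.

For $p\le n$ take $J=\lceil\log_2(n/p)\rceil$. Then (3.3) gives $\|\Delta(x)\|_{L^p}\le C\sqrt{p/n}$. This is trivial for $p>n$, so (1.2) follows.

Finally, $\Delta(x)=\sup_E|x^*B_Ex|$ with $B_E=\mathrm I(S_n\le E)-F_y(E)I_n$. Use this formula to define $\Delta$ for vectors of any length. For unit vectors $x\neq x'$ and $e=(x-x')/\|x-x'\|$, polarization gives
$$|\Delta(x)-\Delta(x')|\le\tfrac14\|x-x'\|\big(\Delta(e+x+x')+\Delta(e-x-x')\big).$$
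So $\sqrt n\,\Delta$ has sub-Gaussian increments, and Lemma B.2 yields (1.3). ∎

## 4. The bound for $|\sigma_N|$

Throughout this section $L$ exceeds a large constant. Put $\rho_k=\theta^2/L_k$ and $\alpha_k=(L/L_k)^{1/4}$. Since $L_{k-1}-L_k=\theta^2\le1$,
$$\sum_{k=1}^N\rho_k\le\ell,\qquad\sum_{j\le k}\rho_j\alpha_j\le C\alpha_k,\qquad\sum_{j\le k}\frac{\rho_j}{L_j}\le\frac C{L_k}.\tag{4.1}$$

Write $Q_k(A)=X_k^*AX_k-\operatorname{tr}A$. By (1.1), $Q_k(A)$ is centered and $\|Q_k(A)\|_{\psi_1}\le C\|A\|_F$. Suppose that predictable matrices $B_k$ satisfy $\|B_k\|\le C$ and $\sum_k\|B_k\|_F^2\le C\Sigma$, with $\Sigma$ nonrandom. The exponential supermartingale supplied by (1.1) then gives
$$\mathbb P\Big(\Re\sum_kQ_k(B_k)\ge\varepsilon\Sigma\Big)\le e^{-c\varepsilon^2\Sigma},\qquad0<\varepsilon\le1.\tag{4.2}$$

### 4.1. One step

Call step $k$ *regular* if $\Theta_{k-1}\le1/10$ and $|\sigma_{k-1}|\le1/2$. For such a step write $X=X_k$, write $G,g,f$ for $G_{k-1},g_{k-1},f_{k-1}$, and let $q(z)=X^*G(z)X$. These functions are evaluated at $z_k$ unless stated otherwise. Since $|z_k-z_{k-1}|/\eta_k=\theta/L_k$,
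$$|g-\gamma|\le v(\Theta_{k-1}+C/L_k),\qquad\eta_k|g'|\le v(\Theta'_{k-1}+C/L_k)\le Cv,\qquad|f-\gamma|\le Cv.\tag{4.3}$$

Let $\tilde\sigma=(f-\gamma)/(f-\bar\gamma)$, so that $|1-\tilde\sigma|\asymp1$. Define the predictable matrices
$$A_k^{(1)}=-\frac{nb(1-\tilde\sigma)^2}{2iv}\,Gxx^*G,\qquad A_k^{(j)}=-\frac{b\,\eta_k^{j-2}}{v\alpha_k}\,G^j\quad(j=2,3).$$

To measure the errors, fix $\kappa\in[L^{-1/2},1]$, let $\psi(t)=\min(t^2,\sqrt t)$, and put
$$\delta_k=\frac1v\sup_{|z-z_k|\le\eta_k/4}|q(z)-g(z)|,\qquad\xi_k=\frac{n\eta_k}v\big(|X^*Gx|^2+|x^*GX|^2\big),$$
$$Z_k=1+\xi_k+L_k\psi(\delta_k),\qquad e_k=L_k^{-1}\min\big(Z_k,\ \theta^2\kappa\alpha_kZ_k^4\big).$$

**Lemma 4.1.** *If step $k$ is regular and $e_k<1/16$, then $\theta\delta_k\le1/4$ and*
$$\sigma_k-\sigma_{k-1}=Q_k(A_k^{(1)})+O\Big(e_k+\frac{\Theta_{k-1}}{\kappa\alpha_k}e_k\Big),\tag{4.4}$$
$$\frac{g_k(z_k)-g_{k-1}(z_{k-1})}v=\alpha_kQ_k(A_k^{(2)})+O\big(\rho_k\Theta_{k-1}\Theta'_{k-1}+\alpha_ke_k\big),\tag{4.5}$$
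$$\frac{g_k'(z_k)-g_{k-1}'(z_{k-1})}{v^2}=\frac{2\alpha_k}{L_k}Q_k(A_k^{(3)})+O\Big(\frac{\rho_k(\Theta_{k-1}+\Theta_{k-1}'^{\,2})+e_k}{L_k}\Big).\tag{4.6}$$

*Proof.* If $\theta\delta_k>1/4$, then $Z_k\ge L_k/(16\sqrt\theta)$, and hence $e_k\ge1/16$. So $\theta\delta_k\le1/4$.

We have $\kappa\alpha_k^2\ge L_k^{-1/2}$, $\delta_k\le Z_k^2/\sqrt{L_k}$, and $\theta^2(\delta_k+\delta_k^2)\le2\min(\delta_k,1)\le2\sqrt{Z_k/L_k}$. Comparing with each of the two terms in $e_k$ gives
$$\rho_k(\delta_k+\delta_k^2+L_k^{-1})\le C\alpha_ke_k,\qquad\rho_k\xi_k\le\frac{e_k}{\kappa\alpha_k},\tag{4.7}$$
$$\rho_k\Big(\delta_k\xi_k+\frac{1+\xi_k}{L_k}\Big)+\min\Big(\frac{\theta\xi_k}{L_k},\frac{\theta^2\xi_k^2}{L_k^2}\Big)\le Ce_k.\tag{4.8}$$

Let $\beta=1/(1+q)$. By (4.3), $|b(q-\gamma)|\le1/2$. Hence $|\beta|\le2|b|$ and
$$|\beta/b-1|\le C\theta(\Theta_{k-1}+\delta_k+L_k^{-1}).\tag{4.9}$$
The Sherman–Morrison formula gives $g_k=g-\beta q'$. With Taylor's formula at $z_k$, we obtain
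$$g_k(z_k)-g_{k-1}(z_{k-1})=-b(q'-g')+(b-\beta)q'+O(v\rho_k/L_k),$$
$$g'_k(z_k)-g'_{k-1}(z_{k-1})=-b(q''-g'')+(b-\beta)q''+\beta^2q'^2+O(v^2\rho_k/L_k^2).$$
Cauchy's estimate gives $|(q-g)^{(j)}|\le Cv\delta_k\eta_k^{-j}$ for $j=1,2$. Also $|b|^2v/\eta_k=\rho_k$. Now (4.5) and (4.6) follow from (4.3), (4.7) and (4.9).

The function $(f(z)-\gamma)/(f(z)-\bar\gamma)$ is analytic and bounded by 1 on $\mathbb C^+$. Therefore $\tilde\sigma-\sigma_{k-1}=-\operatorname{tr}A_k^{(1)}+O(\rho_k/L_k)$. Put
$$u=\frac{f_k(z_k)-f}{f-\bar\gamma}=-\frac{n\beta\,(x^*GX)(X^*Gx)}{f-\bar\gamma},\qquad|u|\le\frac{\theta\xi_k}{L_k}.$$
Then $\sigma_k-\tilde\sigma=(1-\sigma_k)u$. This differs from $(1-\tilde\sigma)u=(\beta/b)X^*A_k^{(1)}X$ by at most $2\min(|u|,|u|^2)$. Since $|X^*A_k^{(1)}X|\le C\theta\xi_k/L_k$, (4.4) follows from (4.7)–(4.9). ∎

### 4.2. Many characteristics

Consider an admissible family, and let $\Sigma=\sum_aL_a$. For each $a$, let $k_a$ be nonrandom and let $T_a\in[k_a,N]$ be a stopping time such that the steps $k_a<k\le T_a$ are regular for $a$. We call $a$ *active* at these steps. Put
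$$M_a^{(j)}=\max_{k\le T_a}\Big|\sum_{k_a<i\le k}Q_i(A_{a,i}^{(j)})\Big|,\qquad\mathcal E_a=\sum_{k_a<k\le T_a}e_{a,k},$$
with the same $\kappa$ for all $a$.

**Lemma 4.2.** *There is a constant $C_1$ such that, for $0<\varepsilon\le1$ and $j=1,2,3$,*
$$\mathbb P(M_a^{(j)}\ge\varepsilon\text{ for all }a)\le4^{|\mathcal A|}e^{-c\varepsilon^2\Sigma},\qquad\mathbb P(\mathcal E_a\ge C_1\kappa\text{ for all }a)\le e^{-\kappa\Sigma}.$$

*Proof.* At step $k$, sums run over the active $a$. We use Lemma 2.4 at the points $z_{a,k}$ with $r_a=L_a/L_{a,k}$, so that $r_a(1-|\zeta_{a,k}|^2)=s_a$.

*The errors.* Lemma A.1 gives
$$\mathbb E_{k-1}\exp\Big(c\sum_aL_ae_{a,k}\Big)\le\exp\Big(C\kappa\sum_aL_a\rho_{a,k}\alpha_{a,k}\Big).$$
By (4.1), $\mathbb E\exp(c\sum_aL_a\mathcal E_a)\le e^{C\kappa\Sigma}$. Markov's inequality gives the second claim.

For the first claim, decrease $T_a$ to the first time at which the modulus of the martingale reaches $\varepsilon$, if there is one. We may then consider terminal values only.

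*The cases $j=2,3$.* Choose $\iota_a\in\{\pm1,\pm i\}$ so that $\iota_a$ times the terminal value has real part at least $\varepsilon/2$. Fixing these choices costs a factor $4^{|\mathcal A|}$. The matrix $B_k=\sum_a\iota_aL_aA_{a,k}^{(j)}$ equals $h(W_{k-1})$ for a function $h$ with
$$|h(\lambda)|\le\sum_ar_a\theta_aL_{a,k}^{-3/4}\frac{\eta_{a,k}^2}{|\lambda-z_{a,k}|^2}.$$
Lemma 2.4(d) gives $\|B_k\|\le C$. The last fraction, summed over the eigenvalues, equals $\eta_{a,k}\Im g\le2L_{a,k}$. So (d) and the Cauchy–Schwarz inequality give $\|B_k\|_F^2\le C\sum_aL_a\rho_{a,k}L_{a,k}^{-1/4}$. By (4.1), we may apply (4.2).

*The case $j=1$.* Define the column $\mathbf p_a=n(1-\tilde\sigma_a)G(z_{a,k})x/\gamma_a$ and the row $\mathbf p_a'=n(1-\tilde\sigma_a)x^*G(z_{a,k})/\gamma_a$. Both families have the Gram matrix $\Gamma$ of Lemma 2.4, with $F=f_{k-1}$. Since $b\gamma=\sqrt{n/N}\,w$,
$$A_{a,k}^{(1)}=\frac{\iota_aw_a}{2\sqrt{NL_{a,0}}}\,\mathbf p_a\mathbf p_a',$$
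where $\iota_a$ is now a nonrandom number of modulus one, independent of $k$.

At a cost of $4^{|\mathcal A|}$, fix the quadrant of $\bar\iota_a$ times each terminal value. Keep only the indices of one quadrant that carries at least a quarter of $\Sigma$. By (4.2), it suffices to bound the matrices
$$B_k=\sum_aL_a\bar\iota_aA^{(1)}_{a,k}=\frac1{2\sqrt N}\sum_ac_aw_a\mathbf p_a\mathbf p_a',\qquad c_a=s_a\sqrt{L_{a,0}}.$$
Lemma 2.4(b) gives $\|B_k\|\le C\max_a|w_a|\sqrt{L_{a,0}/N}=C\max_a\theta_a\le C$.

For the Frobenius norm, the Schur product theorem gives
$$\Gamma\circ\Gamma\preceq\Gamma\circ\mathsf K+\Gamma\circ\mathsf R\preceq\mathsf K\circ\mathsf K+\mathsf K\circ\mathsf R+\Gamma\circ\mathsf R.$$
With $w_{aa'}=w_a\bar w_{a'}$, it follows that
$$\|B_k\|_F^2\le\frac1{4N}\sum_{a,a'}c_ac_{a'}\Big(\Re\frac{w_{aa'}}{(1-kw_{aa'}/N)^2}+\frac{28\varrho_{aa'}}{|1-kw_{aa'}/N|^2}\Big).\tag{4.10}$$
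We sum this over $k$ using two facts. First, $s_a\ge|w_a|^2/N$, so $s_a\ge1/(2N)$. Second, for $0\le\tau'\le\tau\le1$,
$$|1-\tau'w_{aa'}|\ge c\big(\tau-\tau'+|1-\tau w_{aa'}|\big).$$
The number $\varrho_{aa'}$ does not depend on $k$. So the second term of (4.10) contributes at most $C\sum c_ac_{a'}\varrho_{aa'}/|1-w_{aa'}|$. By Lemma 2.4(a) at time $N$, this is at most $C\sum_as_aL_{a,0}\le C\Sigma$.

For the first term, note that a pair is active on an interval of steps ending at $\tau N$, where $\tau=\min(T_a,T_{a'})/N$. The sum over $k$ is a Riemann sum for the derivative of
$$\Re\frac1{1-\tau w_{aa'}}=\frac12+\frac{1-|\tau w_{aa'}|^2}{2|1-\tau w_{aa'}|^2}\ge\frac12,$$
with error at most $CN^{-1}|1-\tau w_{aa'}|^{-2}$. Put $h_a=1-T_a|w_a|^2/N\ge s_a$ and $h=\max(h_a,h_{a'})$. Then $1-|\tau w_{aa'}|\asymp h$, and the Riemann sum is at most $Ch/(h+|\varphi_a-\varphi_{a'}|)^2$.

Let $\Phi=\sum_a\sqrt{L_{a,0}}\,\mathrm I_{I_a}$, and let $\Phi^*$ be its Hardy–Littlewood maximal function. Since $s_{a'}\le h_{a'}$,
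$$\sum_{a':\,h_{a'}\le h_a}\frac{c_{a'}h_a}{(h_a+|\varphi_a-\varphi_{a'}|)^2}\le C\inf_{I_a}\Phi^*.$$
By Lemma B.1, the first term therefore contributes at most $C\int\Phi\Phi^*\le C\|\Phi\|_2^2\le C\Sigma$. Thus $\sum_k\|B_k\|_F^2\le C\Sigma$ for every realization of the stopping times, and (4.2) applies. ∎

### 4.3. Proof of Lemma 2.1

Take $\kappa=\sqrt{t/L}\le C_0^{-1/2}$. The constants $C$ below do not depend on $C_0$. Let $T$ be the first $k$ with $|\sigma_k|>1/2$ or $L_k\Theta_k>L/10$, and let $T=N$ if there is none. Apply Lemma 4.2 to one characteristic started at time 0. With probability $1-Ce^{-t}$, we have $M^{(1)}\le C\kappa$ and $\mathcal E\le C_1\kappa<1/16$. On this event Lemma 4.1 applies to every step up to $T$.

We need a finer form of (4.5). Put $h(z)=(q(z)-g(z))/(1+g(z))$, so that
$$g_k=g-\frac{g'}{1+g}-\frac{h'}{1+h}.$$
Let $V_k=\eta_k(g_k(z_k)-\gamma)$. Taylor's formula and $\eta_{k-1}=(1+\rho_k)\eta_k$ give
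$$V_k=\chi_kV_{k-1}+Y_k+O(\rho_k),$$
where
$$\chi_k=\frac{1+bg'/(1+g)}{1+\rho_k},\qquad Y_k=-\frac{\eta_kh'}{1+h}\,\mathrm I(\theta\delta_k\le1/4).$$

The factor $\chi_k$ is predictable. From $|g'|\le\Im g/\eta_k$ and (4.3), we get $|\chi_k|\le1+C\rho_kL/L_k$ for $k\le T$. Let $P_k$ be the product of these nonrandom bounds up to step $k$. By (4.1), $P_k\le C$.

Since $\|G(z)\|_F^2\le Cv/\eta_k$ on $|z-z_k|=\eta_k/2$, Cauchy's formula gives the conditional bound $\|\delta_k\|_{\psi_1}\le CL_k^{-1/2}$. Moreover,
$$|Y_k|\le C\theta\delta_k,\qquad|Y_k+\eta_kh'|\le C\theta^2\delta_k^2,\qquad\mathbb E_{k-1}h'=0.$$
Hence $\|Y_k\|_{\psi_1}\le C\sqrt{\rho_k}$ conditionally, and $|\mathbb E_{k-1}Y_k|\le C\rho_k$.

Define $\hat V_0=0$ and $\hat V_k=\chi_k\hat V_{k-1}+Y_k-\mathbb E_{k-1}Y_k$. On our event, $|V_k-\hat V_k|\le C\ell$ by (4.1). With $\lambda=\sqrt{t/\ell}$, let
$$\Phi(V)=\frac1{2\pi}\int_0^{2\pi}\exp\big(\lambda\Re(e^{i\varphi}V)\big)\,d\varphi.$$
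This function increases with $|V|$ and is at least $e^{\lambda|V|/2}/3$. Since $\lambda^2\rho_k\le1/C_0$, Lemma B.3 shows that $\Phi(\hat V_k/P_k)\exp(-C\lambda^2\sum_{j\le k}\rho_j)$, stopped at $T$, is a supermartingale. The maximal inequality gives, with probability $1-Ce^{-t}$,
$$\max_{k\le T}L_k\Theta_k=\max_{k\le T}|V_k|\le C(\sqrt{t\ell}+\ell)\le C\kappa L.$$
The last step uses $\ell\le\sqrt{tL}\le L$.

Thus $\Theta_{k-1}\le C\kappa\alpha_k$, and (4.4) gives $|\sigma_T|\le C\kappa$. For large $C_0$ neither threshold is crossed at $T$, so $T=N$. Since $|f_N(z)-\gamma|\le4v|\sigma_N|$, both claims follow. ∎

### 4.4. Proof of Lemma 2.2

Take $\kappa=\varepsilon_0^3$. Let $T_a$ be the first $k\ge k_a$ at which one of the inequalities
$$\Theta_k\le\varepsilon_0^2\alpha_k,\qquad\Theta_k'\le\varepsilon_0,\qquad|\sigma_k|\le1/2\tag{4.11}$$
fails on the characteristic $a$, and let $T_a=N$ if there is none.

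Suppose that $a$ starts well, that $M_a^{(j)}<\varepsilon_0^3$ for $j=1,2,3$, and that $\mathcal E_a<C_1\varepsilon_0^3$. Sum (4.4)–(4.6) over the active steps. The weights $\alpha_k$ and $\alpha_k/L_k$ increase, so Abel summation controls the martingale terms. The other terms are controlled by (4.1) and (4.11). At $k=T_a$ we obtain
$$\Theta_k\le C\varepsilon_0^3\alpha_k,\qquad\Theta_k'\le C\varepsilon_0^2,\qquad|\sigma_k|\le\tfrac14+C\varepsilon_0^2.$$
For small $\varepsilon_0$, this means that (4.11) holds at $T_a$. Hence $T_a=N$ and $|\sigma_N|\le1/2$.

Consequently, on the event of the lemma, each $a$ violates one of the four bounds assumed for $M_a^{(j)}$ and $\mathcal E_a$. There are $4^{|\mathcal A|}$ ways to assign a violated bound to each $a$. In every assignment, one class carries at least a quarter of $\Sigma$. Apply Lemma 4.2 to that class. ∎

## 5. Proof of Theorem 1.4

Fix $1\le p\le n$ and $t\ge p\log(en/p)$. We shall show that
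$$\mathbb P\Big(\max_{|J|=p}n\sum_{i\in J}|d_i|^2>Ct\Big)\le Ce^{-t}.\tag{5.1}$$
Replacing $t$ by $p\log(en/p)+t$ and summing over $p$ then gives the theorem.

We have $t\ge\ell$. Also $\ell\le(1+\log p)\log(en/p)$, so $\ell^2\le4t\log(en/p)$. Choose large constants $K_0,K_1,K_2$, in this order, and put
$$\Lambda_0=K_0\log(en/p),\qquad\Lambda=K_1t.$$
In the steps below, $c$ and $C$ do not depend on these three constants. We may assume $K_2\Lambda\le cn$, since otherwise (5.1) is trivial.

We identify intervals of $[0,\pi]$ with their images under the map in (3.1). The density there satisfies $|(\log\varpi)'|\le4/\sin\varphi$. It is comparable to $\min(1,\varphi/(1-\sqrt y))^2$ on $[0,\pi/2]$, and to $(\pi-\varphi)^2$ on $[\pi/2,\pi]$.

*Step 1: the two ends.* Choose $s_\pm\le1$ of the form $2^{-j}\pi$ with $\mathcal N_{\pm1}(s_\pm)\asymp K_2\Lambda$. Call $[s_+,\pi-s_-]$ the *core*. On the core,
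$$n\varpi(\varphi)\sin\varphi\ge cK_2\Lambda.\tag{5.2}$$
By Lemma 2.3, with probability $1-Ce^{-t}$ there is no eigenvalue beyond $E_N(s_\pm)$. The remaining eigenvalues outside the core then lie within $C\eta$ of one of the two points $z$ with $w=e^{-s_++is_+}$ or $w=-e^{-s_--is_-}$. At these points $L\asymp K_2\Lambda$. By Lemma 2.1, with probability $1-Ce^{-t}$ the mass of $\mu$ outside the core is at most $CK_2\Lambda$.

*Step 2: dyadic windows.* Let $\mathcal D$ be the family of closed dyadic subintervals $I$ of $[0,\pi]$ that lie in the core and satisfy $\Lambda_0\le\bar\mu(I)\le\Lambda$. Write $\varphi_I$ for the center of $I$.

By (5.2), an interval in the core with $\bar\mu(I)\le\Lambda$ has $|I|\le(C/K_2)\sin\varphi_I$. So its dyadic parent also lies in the core, and $I$ carries between one third and two thirds of the mass of the parent. It follows that:

- the maximal members of $\mathcal D$ cover the core and have mass at least $\Lambda/3$;
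- every point of the core lies in a member of mass at most $3\Lambda_0$;
- $|\mathcal D|\le Cn$.

Attach to $I$ the characteristic with $\arg w=\varphi_I$ and $1-|w|^2=|I|$. Intervals with disjoint interiors give an admissible family. By (2.1) and (2.3), $L_I\asymp\bar\mu(I)$, and the image of $I$ lies within $C\eta$ of the endpoint of the characteristic. Call $I$ *good* if $|\sigma_{I,N}|\le1/2$, and *bad* otherwise. A good interval satisfies $\mu(I)\le C\bar\mu(I)$.

*Step 3: the initial conditions.* On the characteristic of $I$ we have $L_0\ge cK_2\Lambda/\sin\varphi_I$. Let $k=k_I$ be the last time with $L_k\ge\Lambda$, so that $L_k\asymp\Lambda$. By (2.1),
$$\frac{\eta_k|m_k'(z_k)|}v=\frac{1-|\zeta_k|^2}{|1-\zeta_k^2|}\le\frac{L_k}{L_0\sin\varphi_I}\le\frac C{K_2}.$$

For every $I\in\mathcal D$, apply Lemma 2.1 with parameter $2t$ to $W_k$ at the points $z_k$ and $z_k+iK_1^{-1/2}\eta_k$. For every maximal $I$, apply it also to $W_N$ at the endpoint. The total failure probability is at most $Cne^{-2t}\le Ce^{-t}$.

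Outside this event all maximal intervals are good. Moreover, for every $I$,
$$|\sigma_k|\le CK_1^{-1/2},\qquad\Theta_k\le\frac{C\sqrt{t\ell}}\Lambda\le CK_1^{-3/4}\Big(\frac{\Lambda_0}\Lambda\Big)^{1/4},\qquad\Theta_k'\le\frac C{K_2}+CK_1^{-1/2}.$$
The last bound comes from Taylor's formula for $g_k-m_k$ between the two points. Hence every $I\in\mathcal D$ starts well.

*Step 4: the bad intervals.* Let $\mathcal B$ be the family of maximal bad intervals. We apply Lemma 2.2 to each possible value of $\mathcal B$. The probability that all intervals start well and $\sum_{I\in\mathcal B}L_I\ge u$ is then at most
$$e^{-cu/2}\prod_{I\in\mathcal D}\big(1+Ce^{-cL_I/2}\big)\le\exp\big(-cu/2+Cne^{-c'\Lambda_0}\big)\le\exp(-cu/2+Cp),$$
provided $K_0$ is large. Thus $\sum_{\mathcal B}L_I\le Ct$ with probability $1-Ce^{-t}$. Each member of $\mathcal B$ has a good parent, so the union of $\mathcal B$ has $\mu$-mass at most $Ct$.

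Any other eigenvalue in the core lies in a good interval of $\bar\mu$-mass at most $3\Lambda_0$. Its weight $n|d_i|^2$ is therefore at most $C\Lambda_0$. Altogether, for every $J$ with $|J|=p$,
$$n\sum_{i\in J}|d_i|^2\le CK_2\Lambda+Ct+Cp\Lambda_0.$$
This proves (5.1). ∎

## 6. Proofs of Theorem 1.5 and Corollary 1.6

Fix unit vectors $x,x'$ and $t\ge1$. Work on the event of Theorem 1.4, with $t^2$ in place of $t$. Let $j\le n$ be the largest integer with $j\log(en/j)\le t^2$, and let $j=0$ if there is none. Write $d=d'+d''$, where $d''$ consists of the $j$ coordinates of largest modulus.

By (1.4), $\sqrt n\|d''\|\le Ct$. Also, for $i>j$, the $i$th largest of the numbers $n|d_1|^2,\dots,n|d_n|^2$ is at most $C\log(en/i)$. So a uniformly chosen coordinate of $\sqrt n\,d'$ has $\psi_2$-norm at most $C$.

Let $\pi$ be the permutation in $\Pi$. Averaging over the signs and using Lemma B.4, we get, for $\lambda>0$,
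$$\mathbb E_\Pi\exp\big(\lambda\sqrt n\,\Re\,d'^*\Pi x'\big)\le\mathbb E_\pi\prod_i\cosh\big(\lambda\sqrt n\,|x_i'||d'_{\pi(i)}|\big)\le\prod_ie^{C\lambda^2|x_i'|^2}=e^{C\lambda^2}.$$
The same holds for the imaginary part. Since $x^*\widetilde U_nx'=d^*\Pi x'$, we conclude that
$$\|\sqrt n\,x^*\widetilde U_nx'\|_{\psi_2}\le C.$$
By linearity in each variable, the process $(x,x')\mapsto\sqrt n\,x^*\widetilde U_nx'$ has sub-Gaussian increments on the product of two unit balls. Lemma B.2, applied to $(\mathcal T\times\mathcal T')\cup\{0\}$, gives (1.5).

For (1.6), let $\mathcal T$ be the unit ball of the dual of $\mathcal Y$, and let $\mathcal T'$ be the unit ball of $\mathcal X$. Rescale the norms so that both sets have Euclidean radius 1. Their widths are then at least $c$, and (1.5) gives
$$\mathbb E\|\widetilde U_n\|_{\mathcal X\to\mathcal Y}\le C\big(\omega(\mathcal T)+\omega(\mathcal T')\big)/\sqrt n.$$
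If $x'\in\mathcal T'$ has length 1, then $O_nx'$ is uniform on the sphere. Hence $\mathbb E\|O_n\|_{\mathcal X\to\mathcal Y}\ge c\,\omega(\mathcal T)/\sqrt n$. The same holds with $\mathcal T'$ in place of $\mathcal T$, and in the real case. This proves Theorem 1.5.

The set of $p$-sparse unit vectors is invariant under $\Pi$ and has width at most $C\sqrt{p\log(en/p)}$. So (1.5) gives the first claim of Corollary 1.6.

For the second claim we may assume that $n$ is large. Take $p=\lfloor cn\rfloor$ so small that the bound on submatrices is at most $1/2$. For a unit vector $x$ and $d=U_n^*x$, let $I$ and $J$ index the $p$ largest coordinates of $x$ and $d$. Then
$$1=x^*U_nd\le\tfrac12+\|x_{I^c}\|+\|d_{J^c}\|\le\tfrac12+p^{-1/2}(\|x\|_1+\|d\|_1).\qquad∎$$

## Appendix A

This appendix proves the two estimates that were postponed. The first uses the notation of Section 4.

**Lemma A.1.** *Suppose that step $k$ is regular for every member of an admissible family. Let $r_a=L_a/L_{a,k}$ and $p_a\ge0$. Then*
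$$\mathbb E_{k-1}\exp\Big(c\sum_ar_a\min(Z_{a,k},\,p_aZ_{a,k}^4)\Big)\le\exp\Big(C\sum_ar_ap_a\Big).$$

*Proof.* Condition on $X_1,\dots,X_{k-1}$. We drop the index $k$, so that $z_a,\eta_a,\zeta_a,L_a$ now refer to time $k$. Call a subfamily $\mathcal S$ *sparse* if $\sum_{\mathcal S}(1-|\zeta_a|^2)\delta_{\zeta_a}$ is Carleson. We first show that for sparse $\mathcal S$,
$$\mathbb E\exp\Big(c\sum_{\mathcal S}Z_a\Big)\le C^{|\mathcal S|}.\tag{A.1}$$
By the Cauchy–Schwarz inequality, we may treat $\xi_a$ and $L_a\psi(\delta_a)$ separately.

We have $\sum_{\mathcal S}\xi_a=X^*BX$ with $B\succeq0$ and $\operatorname{tr}B\le C|\mathcal S|$. Lemma 2.4(b), with unit weights, gives $\|B\|\le C$. So (1.1) handles this term.

The function $|q-g|^{1/2}$ is subharmonic, and $s\mapsto\psi(s^2)$ is comparable to a convex function. Hence $\psi(\delta_a)$ is at most $C$ times the average of $\psi(|q-g|/v_a)$ over the circle $|z-z_a|=\eta_a/2$. By Jensen's inequality, it suffices to treat one fixed point on each circle.

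By the Schwarz–Pick lemma, these points again form a sparse family, with comparable values of $\eta$ and $v$, and with $|g-\gamma|\le Cv$. We rename them $z_a$. We claim that for all levels $t_a\ge0$,
$$\mathbb P\big(|Q(G(z_a))|\ge t_av_a\text{ for all }a\in\mathcal S\big)\le4^{|\mathcal S|}e^{-c\Sigma'},\qquad\Sigma'=\sum_{\mathcal S}L_a\psi(t_a).\tag{A.2}$$
Summing (A.2) over the levels for which all $L_a\psi(t_a)$ are integers gives (A.1).

To prove (A.2) we use the duality argument of Davie and Øksendal [9]. Discard the indices with $t_a=0$. At a cost of $4^{|\mathcal S|}$, fix $\iota_a\in\{\pm1,\pm i\}$ with $\Re\,\iota_aQ(G(z_a))\ge t_av_a/2$. For $\chi\in[0,1]^{\mathcal S}$, put
$$B(\chi)=\sum_a\chi_a\iota_a\frac{\psi(t_a)}{t_a}\,\eta_aG(z_a).$$
Lemma 2.4(b) and $\psi(t)\le t^2$ give $\|B(\chi)\|_F^2\le C\Sigma'$. By the minimax theorem,
$$\max_\chi\Big(\sum_a\chi_aL_a\psi(t_a)-c_1\Sigma'\|B(\chi)\|\Big)=\min_\nu\max_\chi\sum_a\chi_aL_a\psi(t_a)\Big(1-\frac{\Re\,\iota_aF_\nu(z_a)}{t_av_a}\Big).$$
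Here $\nu$ ranges over the complex measures on the spectrum of $W_{k-1}$ with $\|\nu\|\le c_1\Sigma'$, and $F_\nu$ is the Stieltjes transform of $\nu$.

Given $\nu$, choose $\chi_a=\mathrm I(|F_\nu(z_a)|\le t_av_a/4)$. By Lemma 2.4(c), the omitted indices contribute to $\Sigma'$ at most
$$\sum_aL_a\psi\big(4|F_\nu(z_a)|/v_a\big)\le C\|\nu\|\int_0^\infty\frac{\psi'(t)}t\,dt\le Cc_1\Sigma'.$$
For small $c_1$, the minimax value is therefore at least $\Sigma'/2$. So there is a $\chi$, not depending on $X$, with $\sum_a\chi_aL_a\psi(t_a)\ge\Sigma'/2$ and $\|B(\chi)\|\le1/c_1$. On our event $\Re\,Q(B(\chi))\ge\Sigma'/4$, and (4.2) proves (A.2).

We return to the whole family. Let $\tau=k/N$. Put each $a$ with $s_a\ge1-\tau$ in a group of its own. Group the other indices by cutting $[0,\pi]$ into intervals of length $1-\tau$ and locating $\varphi_a$. By admissibility, $\sum r_a\le2$ within each group.

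Independently for each group, select at most one index, taking $a$ with probability $r_a/2$. The selected set $\mathcal S$ is always sparse. Indeed, $1-|\zeta_a|^2\le2s_a$ for indices of the first kind, and $1-|\zeta_a|^2\asymp1-\tau$ for the others. By Jensen's inequality,
$$\exp\Big(\frac{c'}2\sum_ar_a\min(Z_a,p_aZ_a^4)\Big)\le\mathbb E_{\mathcal S}\prod_{a\in\mathcal S}\big(1+Cp_ae^{2c'Z_a}\big).$$
Expand the product and apply (A.1) to each subset of $\mathcal S$. For small $c'$, the expectation is at most $\mathbb E_{\mathcal S}\prod_{\mathcal S}(1+Cp_a)\le\exp(C\sum_ar_ap_a)$. ∎

**Proof of Lemma 2.3.** We run the barrier method of [4, 22, 7] over successive time windows.

*Step 1: one window.* Let $A$ be a nonrandom Hermitian matrix with $g(z)=\operatorname{tr}(A-z)^{-1}$. Let $z$ be real and beyond its spectrum, and let $b=1/(1+\gamma)$. At the lower edge assume $\gamma>0$. At the upper edge assume that $\gamma$ and $g(z)$ lie in $[-3/4,0)$.

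Add $M$ of the matrices $X_kX_k^*$ to $A$, and let $1\le t\le M$. We claim that, with probability $1-e^{-t}$, no eigenvalue of the sum lies beyond $z+Mb$ by more than
$$C\big(Mb^2|g(z)-\gamma|+b\sqrt{Mt}\big).\tag{A.3}$$
Below, $q(z)=X^*(A-z)^{-1}X$ for one new column $X$, and $\chi=q'/g'$. Thus $\mathbb E\chi=1$, $\|\chi\|_{\psi_1}\le C$ and $\|q-g\|_{\psi_1}\le C\sqrt{g'}$.

At the lower edge, put $h=b-b^2(g-\gamma)=2b-b^2(1+g)\le2b$ and
$$\Psi_j(A)=\sup_{z<\lambda_{\min}(A)}\big(z+jh(z)\big).$$
Then $\Psi_0=\lambda_{\min}$. For $j\ge1$ the maximizer satisfies $jb^2g'=1$. Evaluate the new potential at this same point and use $1/(1+q)\ge2b-b^2(1+q)$. This gives
$$\Psi_{j-1}(A+XX^*)-\Psi_j(A)\ge\frac{(1-1/j)\chi}{1+q}-h\ge(1-1/j)\,\chi\,(h-b^2|q-g|)_+-h_+.$$
The last expression has $\psi_1$-norm at most $Cb$ and mean at least $-Cb/\sqrt j$. Sum over $j=M,\dots,1$ and apply Lemma B.3 to obtain (A.3).

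At the upper edge $b\asymp1$. Put
$$\Psi_j(A)=\min\Big\{z+\frac j{1+g(z)}:\ z>\lambda_{\max}(A),\ g(z)\ge-\frac34\Big\}.$$
Then $\Psi_0\ge\lambda_{\max}$, and $g'\le1/j$ at a minimizer $z$. Let $u_*\ge0$ be the shift of $z$, beyond the new spectrum, that restores the value $g(z)$ after $XX^*$ is added. Then
$$\Psi_{j-1}(A+XX^*)-\Psi_j(A)\le u_*-\frac1{1+g}.$$
With $R_u=(z+u-A)^{-1}$, the Sherman–Morrison formula shows that $u_*\le u$ whenever
$$X^*R_uX+\frac{X^*R_u^2X}{u\operatorname{tr}R_0R_u}\le1.$$
Since $\operatorname{tr}R_u\le3/4$ and $\|R_u\|\le1/u$, (1.1) gives $\mathbb P(u_*>u)\le Ce^{-cu}$.

Also $R_0/(1+u\|R_0\|)\preceq R_u\preceq R_0$. So the same criterion gives $u_*\le\chi/(1+g-\vartheta)$ whenever $\vartheta:=|q-g|+\chi\|R_0\|\le1/8$. As $\mathbb E\vartheta^2\le C/j$,
$$\mathbb Eu_*\le\frac1{1+g}+C\,\mathbb E(\chi+u_*)\vartheta\le\frac1{1+g}+\frac C{\sqrt j}.$$
Lemma B.3 again gives (A.3).

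*Step 2: the windows.* Let $s_*=1$ at the upper edge and $s_*=\min(1,\frac12\log(N/n))$ at the lower edge. If $s>s_*$, then we are at the lower edge and $E_N(s)<0$, so there is nothing to prove. Otherwise $\mathcal N_\varsigma(s)\asymp ns^3/s_*^2$. Decreasing $s$ by a bounded factor, we may assume $s=2^{-J}s_*/100$ with $J\ge0$. For $0\le j\le J$, put
$$s_j=2^js,\qquad k_j=\lceil Ne^{-8(s_j-s)}\rceil,\qquad D_j=\sqrt{nN}\,s_j^2,\qquad n_j=ns_j^3/s_*^2.$$
Let $\Omega_j$ be the event that $W_{k_j}$ has no eigenvalue beyond $E_{k_j}(s_j)$. It suffices to show that $\mathbb P(\Omega_J^c)\le Ce^{-cn_J}$, and that $\mathbb P(\Omega_{j+1}\setminus\Omega_j)\le Ce^{-cn_j}$ for $j<J$.

Follow the real characteristic that ends at $E_{k_j}(s_j/2)$ at time $k_j$. It has $b\asymp s_*$. It also has $\gamma>0$ at the lower edge and $-3/5\le\gamma<0$ at the upper edge. Its endpoint is at distance $\asymp D_j$ from $E_{k_j}(s_j)$. So we need (A.3) to be a small multiple of $D_j$.

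For $j<J$, take $A=W_k$ with $k=k_{j+1}$, and $M=k_j-k\asymp Ns_j$. At time $k$ the characteristic is at $z=E_k(s')$ with $4s_j\le s'\le5s_j$. On $\Omega_{j+1}$, this point is at distance at least $cD_j$ from the spectrum of $A$ and from the support of $\bar\mu_k$. By (2.1), $m_k'(z)\asymp1/(Mb^2)$.

Let $z'=z+i\varepsilon D_j$, with $\varepsilon$ a small constant. Then $\Im m_k(z')\asymp\varepsilon D_j/(Mb^2)$ and $L(z')\asymp\varepsilon^2n_j$. By Lemma 2.1, $|g(z')-m_k(z')|\le\Im m_k(z')$ with probability $1-Ce^{-c\varepsilon^2n_j}$. Moving from $z'$ to $z$ changes each transform by at most $C$ times its imaginary part at $z'$. Hence
$$Mb^2|g(z)-\gamma|\le C\varepsilon D_j.$$
In particular $g(z)\ge-3/4$ at the upper edge. With $t=c\varepsilon^2n_j\le M$ we also have $b\sqrt{Mt}\le C\varepsilon D_j$, as required.

For $j=J$ there are two cases. At the upper edge, or if $N\ge2n$, we have $s_*\asymp1$. Then take $A=W_0=0$, for which $g(z_0)=\gamma$ exactly. At the lower edge with $N<2n$, take $A=W_n\succeq0$. Then $M\asymp Ns_*$, the characteristic starts at a point $z\le-cD_J$, and the preceding argument applies without conditioning. ∎

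## Appendix B

We list the known results used above.

**Lemma B.1** (Carleson; Hardy and Littlewood; see [12, Chapters I and II]). *If $\mathfrak m$ is a Carleson measure, then the nonnegative definite kernel $(1-\zeta\bar\zeta')^{-1}$ defines an operator of norm at most $C$ on $L^2(\mathfrak m)$. The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$.*

**Lemma B.2** (Talagrand; see [23, Sections 8.5 and 8.6]). *Let $(Y_x)$ be a separable process on a bounded set $\mathcal T\subset\mathbb C^m$ with $\|Y_x-Y_{x'}\|_{\psi_2}\le\|x-x'\|$. Then, with probability at least $1-2e^{-t^2}$,*
$$\sup_{x,x'\in\mathcal T}|Y_x-Y_{x'}|\le C\big(\omega(\mathcal T)+t\operatorname{diam}\mathcal T\big).$$

**Lemma B.3** (Bernstein; see [23, Sections 2.7 and 2.8]). *If $Y$ is real and centered with $\|Y\|_{\psi_1}\le s$, then $\mathbb Ee^{\lambda Y}\le e^{C\lambda^2s^2}$ for $|\lambda|\le c/s$. Consequently, a sum of $M$ martingale differences with conditional $\psi_1$-norms at most $s$ exceeds $Cs\sqrt{Mt}$ with probability at most $e^{-t}$, for $0\le t\le M$.*

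**Lemma B.4** (Joag-Dev and Proschan [13]). *Let $\pi$ be a uniform permutation, let $u_1,\dots,u_n$ be real numbers, and let $h_1,\dots,h_n$ be nonnegative nondecreasing functions. Then $\mathbb E\prod_ih_i(u_{\pi(i)})\le\prod_i\mathbb Eh_i(u_{\pi(i)})$.*
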